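# Sampling Tweets for All Generic Analyses at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Most research on Twitter is done on a random sample, and one sample is reused for many questions that are chosen after it is drawn. Existing guarantees for Tweet samples cover particular statistics, such as keyword frequencies and sentiments. We determine when a sample is representative for *all generic analyses of $k$ random Tweets simultaneously*. A Tweet here has a sentiment and at most $L$ nouns. A generic analysis is any procedure that names at most $kL$ keywords and can otherwise only tell whether two nouns are equal.

Our main inequality bounds the distinguishing power of all such analyses by Hellinger distances on sets of $3kL$ nouns. It yields a criterion that depends on the sample alone. Fix the accuracy and the confidence, and let $K$ be at least of order $k^2L\log(KL)$. A uniform sample of $K$ Tweets is representative if it shows at most $cK/k$ distinct Tweets on every set of $3kL$ nouns. If it is drawn with replacement and shows $CK/k$ distinct Tweets on some set of $kL$ nouns, it is not representative.

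For fixed $L\ge2$, large $k$ and accuracy $e^{-k}\le\epsilon\le 1/10$, we show that $\Theta(k^{L+1}/\epsilon^2)$ random Tweets are necessary and sufficient in the worst case. The best weighted summary, built with full knowledge of the universe, needs $\Theta(k^{L+1}/\epsilon)$ Tweets in the worst case. At constant accuracy, random sampling is therefore worst-case optimal up to a factor depending only on $L$. None of the bounds depends on the size of the universe or of the vocabulary.

## 1 Introduction

Few researchers can work with all the Tweets that are posted. A provider releases a sample, and its users treat that sample as if it were the universe. They count keywords, measure opinions, build co-occurrence graphs and evaluate summarizers. The provider does not know these tasks in advance, and users often choose them after inspecting the data.

[Palguna *et al.*, 2015] asked how large a random sample must be to retain the information in the universe, and whether so simple a method is adequate. They gave sufficient sizes for three properties: frequent nouns, their sentiment distributions, and dominant sentiments. Their bounds use the short length of a Tweet and are free of the size of the universe. They left the theory of sequential sampling open.

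We study their question without fixing a list of properties. Sampling can only be expected to preserve statistics that can be estimated from random Tweets in the first place. We therefore fix a number $k$, and require the sample to preserve *every* statistic that *any* method can estimate from $k$ random Tweets. The only restriction is that the statistic names at most $kL$ keywords and treats all other nouns symmetrically. The keywords may differ between statistics, and may be chosen after the sample is seen. Such statistics need not be averages over Tweets. They can depend in an arbitrary way on how Tweets overlap with each other.

Our contributions are as follows.

a) We prove that joint tables of keywords and sentiments control all of these statistics. If two universes have squared Hellinger distance at most $\epsilon^2/(16k)$ on every set of $3kL$ nouns, then no generic analysis of $k$ Tweets separates them by more than $\epsilon$. A converse holds for sets of $kL$ nouns (Theorem 1).

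b) For every universe, we bound the error of a random sample in terms of the number of distinct rows in the sample's own keyword tables. The upper bound holds for batch and for sequential sampling. For sampling with replacement there is also a lower bound (Theorem 2).

c) For fixed $L\ge2$, large $k$ and $e^{-k}\le\epsilon\le1/10$, we find the worst-case size up to constants. It is $k^{L+1}/\epsilon^2$ for methods that see only random Tweets, and $k^{L+1}/\epsilon$ for arbitrary weighted summaries (Theorems 3 and 4).

d) We show that the exponent $L+1$ persists for analyses that name no keywords at all. This holds for methods based on random Tweets when $L\ge2$, and for all extractive summaries when $L\geq 3$ (Theorem 5).

Section 2 reviews the literature and Section 3 sets up the problem. Section 4 states the main inequality, and Section 5 applies it to random sampling. Section 6 compares random samples with other summaries. The longer proofs are collected in the Appendix.

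## 2 Related Work

The quality of Twitter's public sample has mostly been studied empirically, one family of measurements at a time [Morstatter *et al.*, 2013], [Wu *et al.*, 2020]. The wish for a sample that matches the population in every respect is much older. Its history is discussed in [Chasalow and Levy, 2021].

The guarantees closest to ours concern frequent itemsets. Sample sizes that depend only on the transaction length and the accuracy parameters were obtained in [Chakaravarthy *et al.*, 2009] and adapted to Tweets in [Palguna *et al.*, 2015]. By [Riondato and Upfal, 2012], $O(L/\alpha^2)$ samples preserve all itemset frequencies within $\alpha$. Bounds computed from the sample itself are given in [Riondato and Upfal, 2015]. All of these concern averages over single transactions, or ratios of such averages, and for those statistics they are far smaller than our bounds. Feeding the additive itemset bound into the inclusion–exclusion argument of Section 8.5 would give our guarantee with $O(k^{2L+2}/\epsilon^2)$ Tweets for fixed $L$. We obtain the optimal exponent $L+1$.

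For observations that consist of one symbol, [Acharya *et al.*, 2017] showed that a single fitted distribution competes with every estimator of every symmetric property. This was sharpened in [Han and Shiragur, 2021], and limitations were proved in [Han, 2021]. That theory corresponds to $L=1$ without keywords or sentiments. It starts from the fact that $k$ symbols have only $e^{O(\sqrt k)}$ possible profiles, which fails once an observation contains two nouns.

Tweets can also be viewed as edges of a hypergraph. Limits of edge samples are studied in [Crane and Dempsey, 2018] and [Orbanz, 2017]. Dimension-free sketching rates in Wasserstein-type metrics are proved in [Levin and Chandrasekaran, 2025; 2026]. We need total variation distance for a growing number of edges. To our knowledge, neither the optimal sample size nor a criterion for individual universes was known in this setting.

Several of our tools have earlier sources. Generic queries come from database theory [Chandra and Harel, 1980]. The proof of Theorem 1 uses a leave-two-out covariance calculation of the kind found in [Rogers and Wagner, 1978]. Judging a sample by its repetitions goes back to [Good, 1953]. Our separate treatment of infrequent nouns is in the spirit of [Chakaravarthy *et al.*, 2009]. Self-identifying graphs are used in [Goldreich and Wigderson, 2021] to transfer lower bounds from labelled to unlabelled objects, and Theorem 5 uses the same idea.

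## 3 Problem Formulation

A Tweet $x$ consists of a set $I(x)$ of at most $L$ nouns from an infinite vocabulary, together with a sentiment that is positive, negative or neutral. We identify the universe $T$ of $N$ Tweets, and the sample $S$ of $K$ Tweets, with their empirical distributions. More generally, we call any finitely supported distribution on Tweets a universe. Logarithms are natural, and $c,C$ denote positive absolute constants.

The *trace* of $x$ on a finite set $W$ of nouns consists of $I(x)\cap W$, the number $|I(x)|$, and the sentiment. It is what remains of $x$ when the nouns outside $W$ are blanked out. We use the following notation.

$$P_W=\text{distribution of the trace on }W\text{ of a Tweet drawn from }P\quad\text{(keyword table)}$$
$$H^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2,\qquad \mathrm{TV}(p,q)=\tfrac12\sum_i|p_i-q_i|$$
$$\eta_k(P,Q)=\max_{|W|\le kL}H(P_W,Q_W)$$
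$$m(W)=\#\text{ distinct traces on }W\text{ in }S,\qquad m_k=\max_{|W|\le kL}m(W)$$

Recall that $H$ is a metric and that $H^2/2\le\mathrm{TV}\le H$.

A *renaming* is a permutation of the vocabulary. A *generic test* with keyword set $A$ is a function $\phi$ from $k$-tuples of Tweets to $[0,1]$ that is unchanged by every renaming fixing each noun of $A$. No limit is placed on the computation it performs. Define

$$d_k(P,Q)=\sup_{|A|\le kL}\ \sup_\phi\ \big|\mathbb E_{P^k}\phi-\mathbb E_{Q^k}\phi\big|.$$

We write $d_k^0$ for the same quantity with $A=\emptyset$. Both satisfy the triangle inequality. We say that $Q$ is **$(k,\epsilon)$-representative** of $P$ if $d_k(P,Q)\le\epsilon$. The next lemma shows that statistics can then be computed on $Q$ as though it were $P$.

**Lemma 1.** *Let $F$ be a real function of universes that is unchanged by renamings fixing each noun of $A$, where $|A|\le kL$. Suppose that on every universe, some fixed estimator finds $F$ within $\alpha$ from $k$ independent Tweets with probability at least $2/3$. If $d_k(P,Q)<1/3$, then $|F(P)-F(Q)|\le2\alpha$.*

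*Proof.* Let $U$ be the set of nouns outside $A$ that occur in $P$ or $Q$. Apply a uniformly random permutation of $U$ to the input and then run the estimator. By the invariance of $F$, the guarantee still holds under $P$ and under $Q$. Let $\phi$ be the probability that the output is within $\alpha$ of $F(P)$.

Two tuples over $A\cup U$ that differ by a renaming fixing $A$ also differ by a permutation of $U$. So $\phi$ extends to a generic test. If $|F(P)-F(Q)|>2\alpha$, its mean is at least $2/3$ under $P$ and at most $1/3$ under $Q$. □

Conversely, $P\mapsto\mathbb E_{P^k}\phi$ is an invariant statistic that can be estimated within $\alpha$ from $O(k/\alpha^2)$ Tweets. At constant accuracy, the conclusion of Lemma 1 therefore forces our definition, up to a constant factor in $k$. Examples of covered statistics are the frequency of a keyword with a given sentiment, and the expectation of any bounded score of the unlabelled co-occurrence graph of a batch of Tweets.

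Two points about the model should be made. First, some limit on keywords is unavoidable. If $T$ consists of $N\gg K$ distinct one-noun Tweets, a test that names every noun of $S$ separates $S$ from $T$.

Second, we consider three sampling methods: uniform sampling with replacement, uniform sampling without replacement, and *sequential* sampling, which keeps each Tweet independently with the same probability. Given its size $K$, a sequential sample is a uniform sample without replacement. Our statements about it are conditional on $K$.

## 4 Keyword Tables and Generic Analyses

We begin with two elementary properties of traces.

**Lemma 2.** *(i) Let $\phi$ be a generic test with keyword set $A$. Fix all of its arguments but one, and let $W$ contain $A$ and the nouns of the fixed arguments. Then $\phi$ depends on the remaining argument only through its trace on $W$.*

*(ii) If $|W|\le3kL$, there are at most $D_k=3(14k)^L$ possible traces on $W$.*

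*Proof.* (i) Two Tweets with the same trace differ by a renaming that fixes each noun of $W$.

(ii) Apart from its sentiment, a trace is determined by a multiset of size $L$ over $W$ and two extra symbols, "blank" and "absent". There are $\binom{|W|+L+1}{L}\le(e(3k+2))^L\le (14k)^L$ such multisets. □

Replacing the $k$ Tweets one at a time and using part (i) gives

$$d_k(P,Q)\le k\max_{|W|\le2kL}\mathrm{TV}(P_W,Q_W).\tag{1}$$

Using (1) for random samples would cost an extra factor of $k$ in the sample size. For one fixed table, the Hellinger distance between $k$ independent draws grows only like $\sqrt k$. A generic test is not tied to one table, because each Tweet is read against a vocabulary supplied by all the others. Our main inequality says that the $\sqrt k$ law survives this circular dependence.

**Theorem 1.** *For all universes $P,Q$ and all $k\ge1$,*

$$1-\exp\{-k\,\eta_k(P,Q)^2/2\}\ \le\ d_k(P,Q)\ \le\ 4\sqrt k\ \eta_{3k}(P,Q).$$

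*Proof.* See Appendix 8.1. □

So whenever a generic analysis of $k$ Tweets separates two universes by a constant, a very simple analysis does too. It fixes $3kL$ keywords, reads $O(k)$ Tweets, and tallies their traces.

## 5 Sampling for Representativeness

By Theorem 1, it remains to decide when all small keyword tables of the sample are accurate. This turns out to be visible in the sample, through the number of distinct rows in those tables. The following lemma treats a single row.

**Lemma 3.** *Let $Z$ be Poisson or binomial with mean $\mu>0$, and let $Y=(\sqrt Z-\sqrt\mu)^2$. Then*

$$\mathbb E\exp\{Y/4-\mathbf 1_{Z>0}\log4\}\le1 .$$

*There is an absolute constant $b>0$ such that, in the Poisson case, also $\mathbb E\exp\{b\mathbf 1_{Z>0}-Y\}\le1$.*

*Proof.* See Appendix 8.2. □

**Theorem 2.** *Let $S$ be a sample of $K\geq 1$ Tweets from any universe $T$, drawn by any of the three methods. Let $0<h<1$ and $\ell=\log(2KL/h)$. With probability at least $1-h$, the following hold for all $k\geq 1$ simultaneously. First,*

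$$d_k(T,S)\le C\sqrt{\frac{k\,(m_{3k}+kL\ell)}{K}}.\tag{2}$$

*Second, if the sampling is with replacement,*

$$d_k(T,S)\ge1-\exp\Big\{-\frac{k\,(c\,m_k-CkL\ell)}{K}\Big\}.\tag{3}$$

*Proof.* See Appendix 8.3. □

To read this as a criterion, let $\epsilon\le1/2$ and $K\ge C_1k^2L\ell/\epsilon^2$. For suitable absolute constants $c_1,C_1$, the following hold on the event of the theorem.

- If $m_{3k}\le c_1\epsilon^2K/k$, then $S$ is $(k,\epsilon)$-representative.
- If $m_k\ge C_1\epsilon K/k$ and the sampling is with replacement, then it is not.

At constant accuracy, the condition is that *an average row of every small keyword table is repeated of order $k$ times or more*. It applies to each universe individually, and checking it needs no access to the universe.

For example, suppose that no sampled Tweet has more than $r$ nouns of sample frequency above $\theta$. For $|W|\le3kL$, at most $3kL\theta K$ sampled Tweets contain a noun of $W$ with sample frequency at most $\theta$. Hence $m_{3k}\le3(L+1)(3kL+1)^r+3kL\theta K$. When $\theta$ is a small multiple of $\epsilon^2/(k^2L)$, the exponent is thus governed by $r$ and not by $L$. With no such assumption we have the following.

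**Theorem 3.** *(a) Let $0<\epsilon,h<1$. For each of the three sampling methods, $S$ is $(k,\epsilon)$-representative with probability at least $1-h$ whenever*

$$K\ge\frac{Ck}{\epsilon^2}\Big((14k)^L+kL\log\frac{2kL}{\epsilon h}\Big).$$

*(b) Let $k\ge C$ and $\epsilon\le1/10$. Suppose a procedure sees only $K$ Tweets drawn with replacement, and on every universe outputs a $(k,\epsilon)$-representative universe with probability at least $1/2$. Then $K\ge c\,k^{L+1}/\epsilon^2$.*

*Proof.* See Appendix 8.4. □

For fixed $L\ge2$, fixed $h\le 1/2$ and $\epsilon\ge e^{-k}$, the two bounds have the same order. The procedure in (b) may reweight the sample, fit a model or invent Tweets, so none of these steps improves the order.

## 6 Comparison with Other Summaries

### 6.1 Summaries Built from the Whole Universe

A provider who reads all of $T$ might hope to do much better than random sampling. In the worst case, the gain is only a factor of order $1/\epsilon$.

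**Theorem 4.** *Let $k\ge2$ and $\epsilon\le1/4$.*

*(a) Every universe has a $(k,\epsilon)$-representative weighted subset of at most $3k(56k)^L/\epsilon+2$ Tweets.*

*(b) There is a universe for which every $(k,\epsilon)$-representative universe has at least $k^{L+1}/(16\epsilon)$ distinct Tweets, whether or not these are taken from the original.*

*Proof.* See Appendix 8.5. □

The summary in (a) keeps the exact frequencies of frequent noun *sets*, broken down by sentiment and Tweet length, and it keeps infrequent sets infrequent. These are essentially the goals of [Palguna *et al.*, 2015], extended from nouns to sets of nouns. At a low enough threshold they imply all other generic guarantees.

### 6.2 Analyses without Keywords

The lower bounds above use tests that name $kL$ keywords. One might suspect that these names cause the exponent $L+1$. In fact a universe can encode the identities of its nouns in the way they co-occur.

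**Theorem 5.** *For each $L$ there is $c_L>0$ such that the following hold for all sufficiently large $k$.*

*(a) Let $L\ge2$ and $\epsilon\le1/10$. A procedure as in Theorem 3(b) needs $K\ge c_Lk^{L+1}/\epsilon^2$, even if its output only has to be within $\epsilon$ in $d_k^0$.*

*(b) Let $L\ge3$. There is a universe $T$ such that every weighted subset $Q$ with $d_k^0(T,Q)\le1/10$ has at least $c_Lk^{L+1}$ Tweets. Moreover, any encoding of universes from which a universe within $1/10$ in $d_k^0$ can be recovered uses at least $c_Lk^{L+1}$ bits in the worst case.*

*Proof.* See Appendix 8.6. □

## 7 Conclusion

We have shown that representativeness for all generic analyses of $k$ Tweets is decided by small keyword tables, and that a random sample reveals through its repetitions whether these tables are accurate. In the worst case, for fixed $L\ge2$ and constant accuracy, the required size has order $k^{L+1}$, and no summarization method improves this order.

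At realistic Tweet lengths the worst-case size is far beyond any real collection. A claim that a sample is good for every purpose must therefore rest on structure in the data, and Theorem 2 identifies that structure. The theorem assumes uniform sampling, so it does not detect a biased provider. We have not addressed the efficient computation of $m_k$, although any upper bound on $m_{3k}$ can be used in (2). The smallest summary for $L=2$ without keywords also remains open.

## 8 Appendix: Proofs

### 8.1 Proof of Theorem 1

For the lower bound, take $A=W$ with $|W|\le kL$. Every $[0,1]$-valued function of the $k$ traces on $W$ is a generic test. Hence

$$d_k(P,Q)\ge\tfrac12H^2(P_W^k,Q_W^k)=1-\big(1-\tfrac12H^2(P_W,Q_W)\big)^k .$$

Maximizing over $W$ gives the claim.

For the upper bound, fix a generic test $\phi$ with $|A|\le kL$, and write $\eta=\eta_{3k}(P,Q)$. Let $R=(1-t)P+tQ$ and $G(t)=\mathbb E_{R^k}\phi$. We bound $G'(t)$ for $0<t<1$.

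Let $X_1,X_2,\dots$ be independent with law $R$. On the support of $R$ put $g=(Q-P)/R$, which has mean zero under $R$. For every $n\ge k$,

$$G'(t)=\mathbb E\Big[\phi(X_1,\dots,X_k)\sum_{i=1}^ng(X_i)\Big],\tag{4}$$

because the terms with $i>k$ vanish. We will choose $n$ later.

**Projections.** Let $g_W$ be the conditional expectation of $g$ under $R$ given the trace on $W$. It has mean zero. On a trace with probabilities $p$ under $P$ and $q$ under $Q$, it equals $(q-p)/((1-t)p+tq)$. By the Cauchy–Schwarz inequality,

$$(\sqrt p+\sqrt q)^2\le\frac{(1-t)p+tq}{t(1-t)}.$$

So for $|W|\le3kL$, the norm in $L^2(R)$ satisfies

$$\|g_W\|^2=\sum_{\text{traces}}\frac{(q-p)^2}{(1-t)p+tq}\le\frac{\eta^2}{t(1-t)}=:B.$$

If $W\subseteq W'$, the trace on $W'$ determines the trace on $W$. Therefore

$$\|g_{W'}-g_W\|^2=\|g_{W'}\|^2-\|g_W\|^2.\tag{5}$$

For a set $J$ of indices, let $W(J)=A\cup\bigcup_{j\in J}I(X_j)$. Write $[j]=\{1,\dots,j\}$ and $a_j=\mathbb E\|g_{W([j])}\|^2$. Then $0\le a_0\le a_1\le\dots\le a_{2k}\le B$. By the pigeonhole principle, we can fix $n\in\{k+1,\dots,2k\}$ with

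$$a_{n-1}-a_{n-2}\le B/k.\tag{6}$$

**Replacing each term by its projection.** Put $u_i=g_{W([n]\setminus\{i\})}(X_i)$. Condition on all Tweets other than $X_i$. Then $u_i$ has mean zero. By Lemma 2(i), $\phi$ is a function of the trace of $X_i$ on $W([n]\setminus\{i\})$, so $\mathbb E[\phi\,g(X_i)]=\mathbb E[\phi\,u_i]$. Now (4) gives

$$|G'(t)|=\Big|\mathbb E\Big[(\phi-\tfrac12)\sum_{i=1}^nu_i\Big]\Big|\le\frac12\Big(\mathbb E\Big[\Big(\sum_{i=1}^nu_i\Big)^2\Big]\Big)^{1/2}.\tag{7}$$

**Covariances.** We have $\mathbb Eu_i^2=a_{n-1}$. For $i\ne j$, let $V=W([n]\setminus\{i,j\})$, $v_i=g_V(X_i)$ and $v_j=g_V(X_j)$.

The variable $v_i$ does not depend on $X_j$, while $u_j$ and $v_j$ have mean zero given all Tweets other than $X_j$. Thus $\mathbb E[v_iu_j]=\mathbb E[v_iv_j]=0$, and likewise $\mathbb E[u_iv_j]=0$. By the Cauchy–Schwarz inequality, symmetry and (5),

$$\mathbb E[u_iu_j]=\mathbb E[(u_i-v_i)(u_j-v_j)]\le\mathbb E[(u_i-v_i)^2]=a_{n-1}-a_{n-2}.$$

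With (6), this shows that $\mathbb E[(\sum_iu_i)^2]\le nB+n^2B/k\le6kB$. Substituting in (7) and integrating,

$$|G(1)-G(0)|\le\frac{\sqrt{6k}\,\eta}{2}\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\frac{\pi\sqrt6}{2}\sqrt k\,\eta\le4\sqrt k\,\eta.$$

This proves Theorem 1.

### 8.2 Proof of Lemma 3

In both cases $\mathbb Ee^{\lambda Z}\le\exp\{\mu(e^\lambda-1)\}$ for all real $\lambda$, and $\mathbb P\{Z=0\}\le e^{-\mu}$. We first show that

$$\mathbb E[e^{Y/4}\mathbf 1_{Z>0}]\le2\min\{1,\mu\}.\tag{8}$$

Suppose $\mu\le1$. When $Z\ge1$ we have $Y\le Z$ and $e^{Z/4}\le5(e^{Z/4}-1)$. So the left side of (8) is at most $5(e^{0.3\mu}-1)\le2\mu$.

Suppose $\mu>1$. The Chernoff exponent for a deviation to $z\geq 0$ is $z\log(z/\mu)-z+\mu$. It is at least $(\sqrt z-\sqrt\mu)^2$, because $\log(z/\mu)\ge2-2\sqrt{\mu/z}$. Adding the two tails gives $\mathbb P\{Y\ge y\}\le2e^{-y}$. Hence $\mathbb Ee^{Y/4}\le5/3$, and (8) follows.

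Since $Y=\mu$ when $Z=0$, the first expectation in the lemma is at most $e^{-3\mu/4}+\frac12\min\{1,\mu\}\le1$.

In the Poisson case, consider the ratio $(1-\mathbb Ee^{-Y})/\min\{1,\mu\}$. It is positive and continuous on $(0,\infty)$. Its lower limit as $\mu\to0$ is at least $1-e^{-1}$, from the event $Z=1$. Its limit as $\mu\to\infty$ is positive, since $\sqrt Z-\sqrt\mu$ converges in law to a centered normal variable of variance $1/4$. So the ratio is at least some $\beta>0$ everywhere. With $e^b=1+\beta$,

$$\mathbb Ee^{b\mathbf 1_{Z>0}-Y}\le\mathbb Ee^{-Y}+\beta\,\mathbb P\{Z>0\}\le1.$$

This proves Lemma 3.

### 8.3 Proof of Theorem 2

Write $H(W)=H(T_W,S_W)$.

**One table.** Fix $W$, and put $\mu_\tau=K\,T_W(\tau)$ for each trace $\tau$ of positive probability. The counts of the traces in $S$ are distributed as independent variables $Z_\tau$ with means $\mu_\tau$, conditioned on $\sum_\tau Z_\tau=K$. With replacement the $Z_\tau$ are Poisson. Without replacement they are binomial with success probability $K/N$.

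In both cases $K$ is the mean and a mode of the total. By Markov's inequality, the total lies in $\{0,\dots,2K-1\}$ with probability at least $1/2$. So the conditioning event has probability at least $1/(4K)$. On this event,

$$\sum_\tau(\sqrt{Z_\tau}-\sqrt{\mu_\tau})^2=KH(W)^2,\qquad \sum_\tau\mathbf 1_{Z_\tau>0}=m(W).$$

Multiply the bounds of Lemma 3 over $\tau$ and apply Markov's inequality. For any $y>0$, each of the inequalities

$$KH(W)^2\le6m(W)+4y,\qquad KH(W)^2\ge b\,m(W)-y\tag{9}$$

then fails with probability at most $4Ke^{-y}$. The second inequality, and its consequences below, are asserted only for sampling with replacement.

**Frequent nouns.** Let $\Phi$ be the set of nouns with frequency at least $1/K$ in $T$. Frequencies sum to at most $L$, so $|\Phi|\le KL$. Apply (9) to each $W\subseteq\Phi$ of size $j$, with $y=y_j=j\log(2KL)+\log(32K/h)$. The total failure probability is at most

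$$\sum_{j\ge0}(KL)^j\cdot8Ke^{-y_j}=h/2.$$

**Infrequent nouns.** Let $t=\lceil\log_2(4KL/h)\rceil$. A noun of frequency $f<1/K$ occurs in $t$ or more sampled Tweets with probability at most $\binom Ktf^t\le Kf/t!$. These probabilities sum to at most $KL/t!\le h/2$. From now on, assume that none of the failures above occurs.

**All tables.** Let $|W|\le w$ and $W'=W\cap\Phi$. A Tweet has the same trace on $W$ and on $W'$ unless it contains a noun of $W\setminus\Phi$. Such Tweets have mass at most $w/K$ in $T$, and there are at most $wt$ of them in $S$. Using $H^2\le2\,\mathrm{TV}$ and the triangle inequality, we get

$$\sqrt K\,|H(W)-H(W')|\le\sqrt{2w}+\sqrt{2wt}\le3\sqrt{wt}.$$

Also $m(W')\le m(W)\le m(W')+wt$. Combining these facts with (9) for $W'$ gives

$$\tfrac b2\big(m(W)-wt\big)-\tfrac12y_w-9wt\ \le\ KH(W)^2\ \le\ 12m(W)+8y_w+18wt.$$

For $w\ge1$, both $y_w$ and $wt$ are $O(w\ell)$. So for all $k$,

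$$K\eta_{3k}(T,S)^2\le C(m_{3k}+kL\ell),\qquad K\eta_k(T,S)^2\ge c\,m_k-CkL\ell.$$

Theorem 1 now gives (2) and (3). This proves Theorem 2.

### 8.4 Proof of Theorem 3

For (a), insert $m_{3k}\le D_k$ into (2). It suffices to have $K\ge CkD_k/\epsilon^2$ and $K\ge a\log(2KL/h)$, where $a=Ck^2L/\epsilon^2$. Since $\log(2KL/h)\le\log(4aL/h)+K/(2a)$, the second condition holds once $K\ge2a\log(4aL/h)$. This gives (a).

For (b) we use two standard facts. By the Gilbert–Varshamov bound, $\{\pm1\}^M$ contains at least $e^{M/8}$ vectors that pairwise differ in at least $M/4$ coordinates. We call vectors at such a distance *far*. Also, for an absolute $c_0>0$,

$$\mathrm{TV}\big(\mathrm{Bin}(n,p),\mathrm{Bin}(n,p')\big)\ge\min\{1/2,\ c_0\sqrt n\,|p-p'|\}.\tag{10}$$

When $\sqrt n|p-p'|\ge2$, this follows from Chebyshev's inequality. Otherwise it follows from the bound $\mathrm{TV}(P^n,Q^n)\ge c\min\{1,\sqrt n\,\mathrm{TV}(P,Q)\}$; see, for example, [Kontorovich, 2025].

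**Lemma 4.** *Take $M\ge24$ disjoint pairs of Tweets $x_e^+,x_e^-$, and let $0<\gamma\le1/2$ and $0<\rho\le1$. For $z\in\{\pm1\}^M$, let $P_z(x_e^\pm)=\rho(1\pm\gamma z_e)/(2M)$, with the remaining mass placed on other Tweets independently of $z$. Let $d$ be $d_k$ or $d_k^0$, and suppose that $d(P_z,P_{z'})>2\epsilon$ for all far $z,z'$. If a procedure, given $K$ independent Tweets from any $P_z$, outputs $Q$ with $d(P_z,Q)\le\epsilon$ with probability at least $1/2$, then $K\ge M/(96\gamma^2)$.*

*Proof.* A successful output identifies $z$ within a set of $e^{M/8}$ pairwise far vectors. The relative entropy between any two of the $P_z$ is at most $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. Fano's inequality gives $3K\gamma^2+\log2\ge M/16$, and $\log2\le M/32$. □

Fix a set $A$ of $kL$ nouns. For each $L$-subset $e$ of $A$, let $x_e^+$ and $x_e^-$ be the positive and negative Tweets with noun set $e$. Then $M=\binom{kL}L\ge k^L$. Take $\rho=1$.

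For far $z,z'$, the probabilities of the set

$$E=\{x_e^{z_e}:z_e\ne z_e'\}\tag{11}$$

under $P_z$ and $P_{z'}$ differ by at least $\gamma/4$. A generic test with keyword set $A$ can count its inputs that lie in $E$. By (10), $d_k(P_z,P_{z'})\ge\min\{1/2,c_0\sqrt k\gamma/4\}$. This exceeds $2\epsilon$ for a rational $\gamma$ of order $\epsilon/\sqrt k$, and $\gamma\le1/2$ when $k\ge C$. Lemma 4 gives (b). This proves Theorem 3.

### 8.5 Proof of Theorem 4

(a) The *type* of a Tweet is its length together with its sentiment. A *feature* is a pair $(J,\tau)$, and a Tweet $x$ has this feature if $J\subseteq I(x)$ and $x$ has type $\tau$. Let $f_P(J,\tau)$ be the probability of the feature under $P$. A Tweet has at most $2^L$ features, so the values of $f_T$ sum to at most $2^L$.

Put $\theta=\epsilon/(k2^LD_k)$. Divide the features that occur in $T$ into bundles. Each feature with $f_T>\theta$ forms its own bundle. The others are packed greedily into bundles with total in $(\theta,2\theta]$, with at most one bundle of smaller total. There are at most $2^L/\theta+1$ bundles.

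Map each Tweet to the vector that counts its features in each bundle. By Carathéodory's theorem, some distribution $Q$ on at most $2^L/\theta+2$ Tweets of $T$ has the same bundle totals as $T$. It follows that $|f_T-f_Q|\le2\theta$ for every feature.

Let $|W|\le2kL$. By inclusion–exclusion, the trace with noun set $J$ and type $\tau$ has probability

$$P_W(J,\tau)=\sum_{J\subseteq J'\subseteq W}(-1)^{|J'\setminus J|}f_P(J',\tau).$$

At most $D_k$ features with $J'\subseteq W$ can be nonzero, and each appears in at most $2^L$ of these sums. So $\mathrm{TV}(T_W,Q_W)\le2^LD_k\theta=\epsilon/k$, and (1) gives $d_k(T,Q)\le\epsilon$. Finally, $2^L/\theta=3k(56k)^L/\epsilon$.

(b) Let $n$ be the largest integer with $\binom nL\le k\binom{kL}L/(4\epsilon)$. Then $n\ge kL\ge2L$, so

$$\binom nL\ge\frac12\binom{n+1}L>\frac{k^{L+1}}{8\epsilon}.$$

Let $T$ be uniform on the neutral Tweets formed by the $L$-subsets of $n$ nouns. Suppose that $Q$ has at most $\frac12\binom nL$ distinct Tweets. By averaging, some set $A$ of $kL$ nouns contains at least $\frac12\binom{kL}L$ Tweets of $T$ that are missing from $Q$.

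Consider the test that accepts when it sees one of these Tweets. It is generic with keyword set $A$, and it never accepts under $Q$. Under $T$ it accepts with probability at least $1-e^{-2\epsilon}>\epsilon$. This proves Theorem 4.

### 8.6 Proof of Theorem 5

**Nouns that identify themselves.** Fix a small $\delta=\delta(L)>0$. Put $r=\lfloor\sqrt{\delta k}\rfloor$, $s=r^2$ and $n=\lfloor k/3\rfloor$. Take $2r$ nouns $y_1,\dots,y_{2r}$, called *hubs*, and $s$ nouns $l_{ab}$ with $a,b\in[r]$, called *labels*. Every universe below spreads mass $1/4$ uniformly over each of two classes.

- *Chain Tweets* are neutral, with noun sets $\{y_1\}$ and $\{y_i,y_{i+1}\}$ for $1\le i<2r$.
- *Link Tweets* are negative, with noun sets $\{l_{ab},y_a\}$ and $\{l_{ab},y_{r+b}\}$.

Every other Tweet will be positive or have at least three nouns. The two classes can thus be recognized without the names of the nouns.

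Split the first $3n$ input Tweets into three blocks of length $n$. If the first block contains all $2r$ chain Tweets, they form a path with a marked end, and this identifies every hub. If it also contains both links of $l_{ab}$, these identify $l_{ab}$. Let $J$ be the set of labels identified in this way, with $J=\emptyset$ if the chain is incomplete.

This procedure uses no names, and it never errs on Tweets from our universes. The law of $J$ does not depend on how the other half of the mass is placed. It is also invariant under permutations of the labels, because all links have equal mass. A given label is missing from $J$ with probability at most

$$2re^{-n/(8r)}+2e^{-n/(8s)}\le\frac1{200(L+1)}\tag{12}$$

when $\delta$ is small and $k$ is large.

**Part (a).** Consider the positive Tweets whose noun sets consist of $L$ labels. Pair them arbitrarily into $M=\lfloor\frac12\binom sL\rfloor=\Omega_L(k^L)$ pairs, and define $P_z$ as in Lemma 4 with $\rho=1/2$.

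Let $z,z'$ be far, and let $E$ be as in (11). Let $E_J$ be the set of Tweets of $E$ whose labels all lie in $J$. By (12) and Markov's inequality, $|E_J|\ge|E|/2\ge M/8$ with probability at least $0.99$.

A test without keywords can find $J$ and count the Tweets of the second block that lie in $E_J$. Given $J$, this count is binomial. Its success probabilities under $P_z$ and $P_{z'}$ differ by $\gamma|E_J|/(2M)$. Since $J$ has the same law in both cases, (10) gives

$$d_k^0(P_z,P_{z'})\ge0.99\min\{1/2,\ c_0\sqrt n\,\gamma/16\}.$$

This exceeds $2\epsilon$ for a rational $\gamma$ of order $\epsilon/\sqrt k$. Lemma 4 gives (a).

**Part (b).** For each pair $\{i,j\}$ of labels, take a new noun $v_{ij}$. Spread mass $1/4$ uniformly over the neutral *tag Tweets* $\{v_{ij},i,j\}$.

A *cell* is a pair $e=(\{i,j\},B)$, where $B$ is a set of $L-1$ labels disjoint from $\{i,j\}$. The number of cells is

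$$M=\binom s2\binom{s-2}{L-1}=\Omega_L(k^{L+1}).$$

For $z\in\{\pm1\}^M$, the universe $T_z$ spreads its last quarter uniformly over the *cell Tweets*. The Tweet of cell $e$ has noun set $\{v_{ij}\}\cup B$, and is positive or negative according to $z_e$.

Call a cell Tweet of the third block *readable* if its tag occurs in the second block and $\{i,j\}\cup B\subseteq J$. A test without keywords can find the readable Tweets and their cells, because a tag with two identified labels identifies its third noun. Let $e^*$ be the cell of the first readable Tweet.

We claim that $e^*$ exists with probability at least $0.99$. The second block contains $(1/4+o(1))n$ tags with probability $1-o(1)$, and the expected number of equal pairs among them is $O(\delta^{-2})$. So it contains at least $n/5$ distinct tags with probability $1-o(1)$.

In that case, each Tweet of the third block is a cell Tweet whose tag was seen with probability at least $n/(10\delta^2k^2)$. Such a Tweet occurs with probability at least $1-\exp\{-n^2/(10\delta^2k^2)\}\ge0.999$ for small $\delta$. The first one is independent of $J$, so by (12) its $L+1$ labels lie in $J$ with probability at least $0.995$. This proves the claim for large $k$.

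The set $J$, the tags of the second block and the cells of the third block are independent. Their laws do not depend on $z$, and are invariant under permutations of the labels. These permutations act transitively on cells. Hence $e^*$, given that it exists, is uniform.

Let $Q$ be supported on at most $M/2$ Tweets of $T_z$. Consider the event that $e^*$ exists and its Tweet is missing from $Q$. It has probability at least $0.49$ under $T_z$ and probability $0$ under $Q$. This gives the first statement of (b).

Now let $z,z'$ be far. Consider the event that $e^*$ exists, $z_{e^*}\ne z'_{e^*}$, and the observed sentiment is $z_{e^*}$. It has probability at least $0.99/4>1/5$ under $T_z$ and probability $0$ under $T_{z'}$. So no universe is within $1/10$ of both, and they need different encodings. There are $e^{M/8}$ pairwise far vectors, so some encoding has $\Omega(M)$ bits. This proves Theorem 5.

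## References

[Acharya *et al.*, 2017] J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. In *ICML*, 2017.

[Chakaravarthy *et al.*, 2009] V. T. Chakaravarthy, V. Pandit, and Y. Sabharwal. Analysis of sampling techniques for association rule mining. In *ICDT*, pages 276–283, 2009.

[Chandra and Harel, 1980] A. K. Chandra and D. Harel. Computable queries for relational data bases. *Journal of Computer and System Sciences*, 21(2):156–178, 1980.

[Chasalow and Levy, 2021] K. Chasalow and K. Levy. Representativeness in statistics, politics, and machine learning. In *FAccT*, 2021. arXiv:2101.03827.

[Crane and Dempsey, 2018] H. Crane and W. Dempsey. Edge exchangeable models for interaction networks. *Journal of the American Statistical Association*, 113(523):1311–1326, 2018.

[Goldreich and Wigderson, 2021] O. Goldreich and A. Wigderson. Robustly self-ordered graphs: Constructions and applications to property testing. In *CCC*, 2021.

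[Good, 1953] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40:237–264, 1953.

[Han, 2021] Y. Han. On the high accuracy limitation of adaptive property estimation. In *AISTATS*, 2021. arXiv:2008.11964.

[Han and Shiragur, 2021] Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. In *SODA*, 2021. arXiv:2004.03166.

[Kontorovich, 2025] A. Kontorovich. On the tensorization of the variational distance. *Electronic Communications in Probability*, 30, 2025.

[Levin and Chandrasekaran, 2025] E. Levin and V. Chandrasekaran. Limits of weighted graphs via random quotients. arXiv:2512.23149, 2025.

[Levin and Chandrasekaran, 2026] E. Levin and V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.

[Morstatter *et al.*, 2013] F. Morstatter, J. Pfeffer, H. Liu, and K. M. Carley. Is the sample good enough? Comparing data from Twitter's streaming API with Twitter's Firehose. In *ICWSM*, 2013.

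[Orbanz, 2017] P. Orbanz. Subsampling large graphs and invariance in networks. arXiv:1710.04217, 2017.

[Palguna *et al.*, 2015] D. Palguna, V. Joshi, V. Chakaravarthy, R. Kothari, and L. V. Subramaniam. Analysis of sampling algorithms for Twitter. In *IJCAI*, 2015.

[Riondato and Upfal, 2012] M. Riondato and E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. In *ECML PKDD*, pages 25–41, 2012.

[Riondato and Upfal, 2015] M. Riondato and E. Upfal. Mining frequent itemsets through progressive sampling with Rademacher averages. In *KDD*, 2015.

[Rogers and Wagner, 1978] W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *The Annals of Statistics*, 6(3):506–514, 1978.

[Wu *et al.*, 2020] S. Wu, M.-A. Rizoiu, and L. Xie. Variation across scales: Measurement fidelity under Twitter data sampling. In *ICWSM*, 2020. arXiv:2003.09557.
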